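# Rotation Synchronization with Unknown Corruption Levels via Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately rotations can be synchronized when every measurement has its own unknown corruption level. The levels may range from zero to gross outliers, and only the directions of the errors must be random. We propose resistance-adaptive reweighting (RARE), a polynomial-time method for $SO(k)$, $k\ge3$. Let $D=\dim SO(k)$. For every pair of nodes, the mean squared error of RARE is at most $(1+\varepsilon)(D/(D-2))^2$ times an effective resistance. The underlying network has the squared corruption levels as resistances, truncated at the resolution that the graph can support. The theorem assumes a connectivity condition and a rough initial guess. We verify both for Erdős–Rényi graphs of polylogarithmic degree with many outliers, and for general well-connected graphs with small noise. The constant is optimal on every well-connected graph. In particular, for rotation averaging with Langevin noise, not knowing the variances costs exactly a factor of 3 over the Cramér–Rao bound. For $SO(2)$, a polynomial loss is unavoidable.

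## 1 Introduction

In group synchronization (GS), the nodes of a connected graph $G([n],E)$ carry unknown group elements $g_i^*$, and each edge $ij$ reports an inaccurate copy $g_{ij}$ of $g_{ij}^*=g_i^*g_j^{*-1}$. For $SO(3)$, this is the rotation averaging step of structure from motion. The quality of an edge is described by its corruption level
$$s_{ij}^*=d(g_{ij},g_{ij}^*),$$
where $d$ is a bi-invariant metric. These levels are unknown and can differ by orders of magnitude.

Robust solvers therefore estimate the levels, convert them into weights, and solve a weighted problem. The DESC method of Shi, Wyeth and Lerman (2022) estimates the levels by a quadratic program and uses the weights $\hat s_{ij}^{-3/2}$. Its theory covers the first step only, and requires many exact measurements. Its authors note that the weights are heuristic and that better level estimates need not give better rotations. They ask how the weights should be chosen optimally.

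There is a natural target. Suppose that an oracle reveals the levels and we use the weights $s_{ij}^{*-2}$. In the tangent space approximation, the mean squared error of $\hat g_i\hat g_j^{-1}$ is then the effective resistance between $i$ and $j$ in the network with resistances $s_e^{*2}$ (Barooah and Hespanha, 2007). This work determines how close one can come to this target without the oracle.

### 1.1 Previous Works

Guarantees for robust GS usually divide the edges into inliers and outliers. They give exact recovery when the inliers are exact, or an error bound in terms of one common inlier noise level (Wang and Singer, 2013; Lerman and Shi, 2022; Liu, Li and So, 2023; Li, Shi and Lerman, 2024). Gao and Zhang (2021) found the exact minimax risk on Erdős–Rényi graphs when all edges have the same Gaussian noise. Boumal et al. (2014) expressed Cramér–Rao bounds for known isotropic noise laws through effective resistances. We know of no earlier GS estimator that provably approaches these bounds when the laws are unknown and vary from edge to edge.

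Unknown variances have been studied in Euclidean problems. For a common mean estimated from many groups of $D$ Gaussian observations, the logarithmic loss and its efficiency $(D-2)/D$ go back to Bartlett (1936) and Neyman and Scott (1948). With one scalar observation per variance, a polynomial loss is unavoidable (Chierichetti et al., 2014; Liang and Yuan, 2020). The closest result to ours is due to Compton and Valiant (2024). They estimate one mean in dimension at least two at the known-variance rate, up to logarithmic factors and the omission of the best sample. Han, Shetty and Shkrob (2026) and Compton and Schramm (2026) study adaptive scalar mean estimation and regression. In GS there are $n$ coupled unknowns on a curved space, and different pairs may be determined at very different precisions.

Several of our ingredients are known. Cauchy weights are common in rotation averaging, and shrinking their scale is graduated nonconvexity (Blake and Zisserman, 1987). Our edge sampling follows the analysis of Spielman and Srivastava (2011). Our truncation is related to the leverage-reducing reweighting of Cohen et al. (2015).

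### 1.2 This Work

- We propose the weights $1/(\hat s_e^2+\delta_e^2)$, where each edge has its own radius $\delta_e$, set by its current effective resistance.
- We prove an oracle inequality for every pair of nodes, with no parametric model for the levels (Theorem 2.4). The method also returns simultaneous error bars for all relative rotations and corruption levels.
- We compute the required initial guess from the data in two settings (Corollaries 2.5 and 2.6).
- We show that no estimator has a better constant (Theorem 3.3), and that the oracle inequality fails for $SO(2)$ (Proposition 3.4).

The method and its guarantees appear in §2, the lower bounds in §3, and the limitations in §4.

## 2 The RARE Framework

We fix notation in §2.1, formulate RARE in §2.2, analyze one round in §2.3, prove the main theorem in §2.4, and discuss complexity in §2.5.

### 2.1 Preliminaries

We equip matrices with $\langle X,Y\rangle=\frac12\operatorname{tr}(X^\top Y)$ and its norm $|\cdot|$, and take $d(g,h)=|g-h|$. Let $\mathfrak g$ be the space of skew-symmetric $k\times k$ matrices and $\operatorname{sk}$ the orthogonal projection onto it. Put
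$$D=\frac{k(k-1)}2,\qquad \gamma=\frac D{D-2}\le 3,\qquad \operatorname{err}_{ij}(g)=d(g_ig_j^{-1},g_{ij}^*).$$
Unless stated otherwise, $k\ge3$, and $C$, $c$ and $O(\cdot)$ depend only on $k$.

**The model.** For each edge $e=ij$ with $i<j$,
$$g_{ij}=g_i^*N_eg_j^{*-1},\qquad N_e=U_eN_e^0U_e^\top,\qquad g_{ji}=g_{ij}^{-1}. \tag{1}$$
Here $U_e$ is Haar distributed on $O(k)$, $N_e^0\in SO(k)$ has an arbitrary unknown law, and all these variables are independent. Thus $s_e^*=|N_e^0-I|$, and the levels may be deterministic. For $k=3$, the error is a rotation by an arbitrary angle about a random axis. This is the isotropic model of Boumal et al. (2014) without the assumption of a density. It contains the uniform corruption model (UCM).

**Networks.** Let $L(B,w)$ be the Laplacian of the edge set $B$ with weights $w$. For a connected network, let $\lambda_2(L)$ be its spectral gap and
$$R[L](i,j)=\max_v\frac{(v_i-v_j)^2}{v^\top Lv}\le\frac2{\lambda_2(L)}$$
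its effective resistance, where $v$ is nonconstant. We write $L_G$, $R_G$ and $\Delta$ for the Laplacian, the resistance and the maximum degree of the unweighted graph. Foster's identity $\sum_ew_eR[L](e)=n-1$ shows that
$$w_eR[L](e)\le 1/r\ \text{ for all } e\in B\quad\Longrightarrow\quad B\text{ has maximum degree at least } r. \tag{2}$$

**A chart.** For small $x\in\mathfrak g$, let $P(x)=x+(I+x^2)^{1/2}\in SO(k)$. This map inverts $\operatorname{sk}$ near $I$ and commutes with conjugation. Suppose that $a_1,\dots,a_n\in SO(k)$ satisfy $|a_i-I|\le r$ with $r$ small. Let $\bar a$ be their mean and $Q=\bar a^\top(\bar a\bar a^\top)^{-1/2}\in SO(k)$. Then $|Q-I|\le Cr$ and $\bar aQ$ is symmetric, so $x_i=\operatorname{sk}(a_iQ)$ satisfies
$$P(x_i)=a_iQ,\qquad \sum_ix_i=0,\qquad |x_i|\le Cr,\qquad |x_i-x_j|\le|a_i-a_j|. \tag{3}$$
The map $a\mapsto x$ is continuous, and it returns $x$ when $a_i=P(x_i)$ and $\sum_i x_i=0$.

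We need two concentration results.

**Lemma 2.1** (Tropp, 2012, Theorem 1.4). *Let $Z_e$ be independent centered symmetric $m\times m$ matrices with $\|Z_e\|_{\rm op}\le r$ and $\|\sum_e\mathbb EZ_e^2\|_{\rm op}\le\nu$. Then*
$$\Pr\Big(\Big\|\sum_eZ_e\Big\|_{\rm op}>t\Big)\le 2m\exp\Big(-\frac{t^2}{2\nu+2rt/3}\Big).$$

Consequently, if $0\preceq Z_e\preceq rM$ are independent and $\sum_e\mathbb EZ_e\preceq M$, then for $t\le1$,
$$-tM\preceq\sum_e(Z_e-\mathbb EZ_e)\preceq tM\quad\text{except with probability } 2me^{-t^2/(3r)}. \tag{4}$$
For the Laplacian of one edge $e$ of weight at most $w$, one may take $r=wR[M](e)$.

For the second lemma, give $O(k)^B$ its Haar measure and its product Riemannian metric. Let $Q\in SO(k)$ act on it by $(U_e)\mapsto(QU_e)$. We call a $\mathfrak g$-valued map $f$ equivariant if $f(QU)=Qf(U)Q^\top$.

**Lemma 2.2.** *Every invariant event $\Omega\subset O(k)^B$ contains an invariant event $\Omega'$ with $\Pr(\Omega'^c)\le2\Pr(\Omega^c)$ and the following property. If $f:\Omega\to\mathfrak g$ is equivariant, and is $a$-Lipschitz within each connected component of $O(k)^B$, then*
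$$\Pr(\Omega',\ |f|>at)\le Ce^{-ct^2}\qquad(t>0).$$

*Proof.* Obtain $\Omega'$ by discarding the components in which $\Omega$ has conditional probability below $1/2$. Condition on a remaining component. It is isometric to $SO(k)^B$, whose Ricci curvature has a positive lower bound depending only on $k$. Hence a real 1-Lipschitz function on it deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$ (Ledoux, 2001, Chapter 2).

Extend each coordinate of $f$ to an $a$-Lipschitz function on this component, and let $\mu$ be the mean of the extension. The matrix $\mathbb E[f\mathbf 1_\Omega]\in\mathfrak g$ commutes with $SO(k)$, so it is zero. Therefore $|\mu|/2\le\mathbb E|f-\mu|\le Ca$, and the claim follows. ∎

### 2.2 General Formulation and Motivation

Fix $\varepsilon\in(0,1)$ and a numerical precision $\eta\in(0,1/2]$. We choose $\kappa>0$ small in terms of $k$ and $\varepsilon$, and then $A\ge1/\kappa$ large in terms of $k$ and $\kappa$. Put
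$$\Lambda=\log\frac n\eta,\qquad T=\lceil\log_2\eta^{-2}\rceil\le3\Lambda,\qquad \theta=\frac\kappa T,\qquad C_0=\frac{48A^2}\kappa,\qquad K=C_0\Lambda^2.$$
Note that $\theta K\ge16A^2\Lambda$.

**The benchmark.** An edge can be checked only to the precision provided by the rest of the graph. For a profile of radii $\delta\in[\eta,1]^E$, we therefore define
$$w_e(\delta)=\mathbb E\,\frac1{s_e^{*2}+\delta_e^2},\qquad L_\delta=L(E,w(\delta)),\qquad R_\delta=R[L_\delta].$$
We call $\delta$ *admissible* if
$$K\,R_\delta(e)\le\delta_e^2\quad\text{for all } e\in E.$$
Decreasing $\delta$ decreases $R_\delta$. Thus the admissible profiles form a compact set that is closed under coordinatewise minima. When this set is nonempty, it has a least element $\delta^*$. Our benchmark is $R^*=R_{\delta^*}$, and $R^*\le R_\delta$ for every admissible $\delta$.

The truncation is negligible when no single edge dominates. Indeed, let the levels be deterministic, and let $R^s$ be the effective resistance for the resistances $s_e^{*2}$. Suppose that $R^s(e)\le b^3s_e^{*2}/K$ and $bs_e^*\in[\eta,1]$ for all $e$, where $b\le1/2$. Then $\delta=bs^*$ is admissible and $R^*\le(1+b^2)R^s$.

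**The loss.** Let $\rho_e(z)=\frac12\log(\delta_e^2+|z|^2)$. Its least squares weight is $\omega=1/(\delta_e^2+|z|^2)$. On $\mathbb R^D$, its Hessian has trace at least $(D-2)\omega$, and its gradient has squared norm at most $\omega$. After averaging over directions, an edge of any level thus contributes curvature at least $\omega/\gamma$ and noise at most $\omega$.

The exponent of the weights matters even when the levels are known. Consider averaging independent centered vectors, of which a fraction $\tau^{3/2}$ have length $\tau\ll1$ and the rest have length 1. The weights $s^{-3/2}$ give a variance larger than that of $s^{-2}$ by a factor of order $\tau^{-1/2}$.

**The algorithm.** Given $B\subset E$, radii $\delta$ and a current estimate $\tilde g$, we solve
$$\min_{x\in X}\ \sum_{ij\in B}\rho_{ij}(g_ig_j^{-1}-g_{ij}),\qquad g_i=\tilde g_iP(x_i), \tag{5}$$
over the convex set
$$X=\Big\{x\in\mathfrak g^n:\ \sum_ix_i=0,\quad |x_i|\le\kappa,\quad |x_i-x_j|\le\kappa\delta_{ij}\ \text{ for } ij\in B\Big\}.$$

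**Algorithm 1 (RARE).** The input is $\{g_{ij}\}$, a radius $\delta_0\in[\eta,1]$ and a rough guess $\tilde g$. Set $E_0=E$ and $\delta^{(0)}\equiv\delta_0$. For $t=0,\dots,T$:

1. If $t<T$, put each edge of $E_t$ in $B_t$ independently with probability $\theta$, and set $E_{t+1}=E_t\setminus B_t$. If $t=T$, set $B_T=E_T$.
2. Replace $\tilde g$ by the solution of (5) for $B_t$ and $\delta^{(t)}$.
3. Set $\hat s_{ij}=d(g_{ij},\tilde g_i\tilde g_j^{-1})$. Let $\hat R_t$ be the effective resistance of $B_t$ with the weights $1/(\hat s_e^2+(\delta_e^{(t)})^2)$.
4. For every $e\in E$, set $(\delta_e^{(t+1)})^2=\min\{(\delta_e^{(t)})^2,\ \max(\eta^2,A^2\Lambda\hat R_t(e))\}$.

The output is $\hat g=\tilde g$, $\hat s$ and $\hat R=\hat R_T$.

We will show that all the programs (5) are strongly convex with high probability. When one is not, any feasible point may be returned.

### 2.3 One Round as a Convex Program

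In this subsection $B$, $\delta$ and the $N_e^0$ are fixed, and only $U=(U_e)_{e\in B}$ is random. Let
$$\omega_e=\frac1{s_e^{*2}+\delta_e^2},\qquad L_\omega=L(B,\omega),\qquad R_\omega=R[L_\omega],$$
and let $\Delta_B$ be the maximum degree of $B$. We call $\tilde g$ *$\delta$-close* if $\operatorname{err}_{ij}(\tilde g)\le\kappa^2$ for all pairs and $\operatorname{err}_e(\tilde g)\le\kappa^2\delta_e$ for all edges.

**Proposition 2.3.** *Assume that $([n],B)$ is connected and*
$$R_\omega(e)\le\frac{\delta_e^2}{A\Lambda}\quad(e\in B),\qquad \lambda_2(L_\omega)\ge\frac{\Delta_B}{\kappa^2}. \tag{6}$$
*Then there are $g^\sharp=g^\sharp(U)$ and an event $\Omega^*$, determined by $U$ and of probability at least $1-e^{-20\Lambda}$, such that:*

*(a) On $\Omega^*$, $\operatorname{err}_{ij}(g^\sharp)^2\le C\Lambda R_\omega(i,j)\le C/A$ for all $i,j$.*

*(b) $\mathbb E[\operatorname{err}_{ij}(g^\sharp)^2\mathbf 1_{\Omega^*}]\le(\gamma^2+C\kappa)R_\omega(i,j)$ for all $i,j$.*

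*(c) On $\Omega^*$, for every $\delta$-close $\tilde g$, the program (5) is strongly convex, and its solution equals $g^\sharp$ up to a common right factor.*

*Proof.* Since $\omega_e\le\delta_e^{-2}$, we have $\omega_eR_\omega(e)\le1/(A\Lambda)$. By (2), $\Delta_B\ge A\Lambda$, and hence
$$R_\omega(i,j)\le2\kappa^2/\Delta_B\le1/(A\Lambda)\quad\text{for all } i,j. \tag{7}$$
Throughout, $v\in\mathfrak g^n$ has sum zero. For $e=ij$, write
$$v_e=v_i-v_j,\qquad \alpha_e=\sqrt{\omega_e}\,|v_e|,\qquad \beta_e=|v_i|+|v_j|,\qquad \|v\|^2=\sum_{e\in B}\alpha_e^2.$$
The definition of effective resistance and (6) give
$$|v_i-v_j|^2\le R_\omega(i,j)\|v\|^2,\qquad \sum_e\beta_e^2\le2\Delta_B\sum_i|v_i|^2\le2\kappa^2\|v\|^2. \tag{8}$$

**Step 1: convexity.** Let $b_i\in SO(k)$ satisfy $|b_i-I|\le\kappa$, and $|b_i-b_j|\le\kappa\delta_{ij}$ for $ij\in B$. For $\tilde g_i=g_i^*b_i$, the objective of (5) is
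$$F(x)=\sum_e\rho_e(Y_e(x)-N_e),\qquad Y_e(x)=b_i\,\Phi(x_i-x_j,x_j)\,b_j^\top,$$
where $\Phi(y,x)=P(x+y)P(x)^\top$. Since $\Phi(0,x)=I$, the first two derivatives of $\Phi$ in $x$ are $O(|y|)$. Its derivative in $y$ is the inclusion of $\mathfrak g$ plus $O(\kappa)$. Denote derivatives in the direction $v$ by dots. Using $\sqrt{\omega_e}\,\delta_e\le1$, we obtain for $x\in X$
$$|Y_e-I|\le C\kappa\delta_e,\qquad \sqrt{\omega_e}\,|\dot Y_e-v_e|\le C\kappa(\alpha_e+\beta_e),\qquad \sqrt{\omega_e}\,|\ddot Y_e|\le C(\alpha_e\beta_e+\beta_e^2). \tag{9}$$

For $r=1,2,3$, the $r$-th derivative of $\rho_e$ at $z$ has norm at most $C(\delta_e^2+|z|^2)^{-r/2}$. Put $z_e=I-N_e$. The first bound in (9) then gives
$$|\nabla\rho_e(Y_e-N_e)|\le C\sqrt{\omega_e},\qquad \rho_e''(Y_e-N_e)=\omega_e\,\mathrm{Id}-2\omega_e^2\,z_e\otimes z_e+O(\kappa\omega_e). \tag{10}$$
Let $u_e=\operatorname{sk}N_e$, so that $\langle z_e,v_e\rangle=-\langle u_e,v_e\rangle$. The chain rule and (8)–(10) yield, uniformly in $b$ and $x$,
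$$F''(x)[v,v]=\|v\|^2-2\sum_e\omega_e^2\langle u_e,v_e\rangle^2+O(\kappa)\|v\|^2.$$

The number $\tau_e=\omega_e|u_e|^2\le1$ does not depend on $U$. Invariance under conjugation by signed permutations gives $\mathbb Eu_e=0$ and $\mathbb E\langle u_e,v_e\rangle^2=|u_e|^2|v_e|^2/D$. Define
$$h_e=\omega_e(1-2\tau_e/D)\in[\omega_e/\gamma,\ \omega_e],\qquad \langle v,v'\rangle_h=\sum_eh_e\langle v_e,v'_e\rangle.$$
By (8), each form $2\omega_e^2\langle u_e,v_e\rangle^2$ is at most $2\|v\|^2/(A\Lambda)$. Their means sum to at most $\|v\|^2$. Let $\Omega$ be the event that their sum is within $\kappa\|v\|^2$ of its mean for all $v$. This event is invariant, and $\Pr(\Omega^c)\le e^{-30\Lambda}$ by (4). On $\Omega$,
$$F''(x)[v,v]=\langle v,v\rangle_h+O(\kappa)\|v\|^2\ge\tfrac14\|v\|^2\qquad(x\in X). \tag{11}$$

**Step 2: dependence on the noise.** In Steps 2–4 we take $b_i=I$ and write $F_U$ for $F$. Let $U$ and $V$ lie in one component of $O(k)^B$. Join $V_e$ to $U_e$ by a shortest unit-speed geodesic of length $\ell_e$, so that the distance between $U$ and $V$ is $\ell=(\sum_e\ell_e^2)^{1/2}$.

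Along this geodesic, $z_e$ has constant norm $s_e^*$ and speed at most $Cs_e^*$. Its velocity is therefore annihilated by $z_e\otimes z_e$. By (10), the total change of $\nabla\rho_e(Y_e-N_e)$ is
$$\omega_e\big(z_e(U)-z_e(V)\big)+O(\kappa\sqrt{\omega_e}\,\ell_e),$$
and the first term is $O(\sqrt{\omega_e}\,\ell_e)$.

Define the linearized solution $x^\circ=x^\circ(U)$, with sum zero, by $\langle x^\circ,v\rangle_h=\sum_e\omega_e\langle u_e,v_e\rangle$ for all $v$. Pair the last display with $\dot Y_e$ and sum over $e$. By (8), (9) and Cauchy–Schwarz,
$$F_U'(x)[v]-F_V'(x)[v]=-\langle x^\circ(U)-x^\circ(V),v\rangle_h+O(\kappa\ell\|v\|)=O(\ell\|v\|). \tag{12}$$

**Step 3: the constraints are inactive.** For $U\in\Omega$, let $\hat x(U)$ be the minimizer of $F_U$ on $X$. It is unique, and hence equivariant. Take $U,V\in\Omega$ in one component and $v=\hat x(U)-\hat x(V)$. Optimality gives
$$F_U'(\hat x(U))[v]\le0\le F_V'(\hat x(V))[v].$$
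Together with (11) and (12), this implies
$$\tfrac14\|v\|^2\le F_U'(\hat x(U))[v]-F_U'(\hat x(V))[v]\le F_V'(\hat x(V))[v]-F_U'(\hat x(V))[v]\le C\ell\|v\|.$$
Thus $\|v\|\le C\ell$. By (8), $\hat x_i-\hat x_j$ is $C\sqrt{R_\omega(i,j)}$-Lipschitz. Lemma 2.2 and a union bound give an invariant event $\Omega_1\subset\Omega$, with $\Pr(\Omega_1^c)\le3e^{-30\Lambda}$, on which
$$|\hat x_i-\hat x_j|^2\le C\Lambda R_\omega(i,j)\quad\text{for all } i,j.$$
On $\Omega_1$, (6), (7) and $\sum_i\hat x_i=0$ imply
$$|\hat x_i|\le CA^{-1/2},\qquad |\hat x_i-\hat x_j|\le CA^{-1/2}\delta_{ij}\quad(ij\in B). \tag{13}$$
So $\hat x$ lies in the relative interior of $X$. Put $g_i^\sharp=g_i^*P(\hat x_i)$. Then
$$\operatorname{err}_{ij}(g^\sharp)=|P(\hat x_i)-P(\hat x_j)|\le(1+C\kappa)|\hat x_i-\hat x_j|, \tag{14}$$
which proves (a) on $\Omega_1$.

**Step 4: the sharp constant.** For $U,V\in\Omega_1$ in one component, we have $F_U'(\hat x(U))[v]=F_V'(\hat x(V))[v]=0$ for every $v$. Integrate the polarized form of (11) along the segment between the two minimizers. Using (12) and the Lipschitz bound of Step 3, we get
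$$\big\langle(\hat x-x^\circ)(U)-(\hat x-x^\circ)(V),\,v\big\rangle_h=O(\kappa\ell\|v\|).$$
Hence the equivariant remainder $r_{ij}=(\hat x_i-\hat x_j)-(x_i^\circ-x_j^\circ)$ is $C\kappa\sqrt{R_\omega(i,j)}$-Lipschitz on $\Omega_1$. Let $\Omega^*=\Omega_1'$ be given by Lemma 2.2. Its complement has probability at most $6e^{-30\Lambda}\le e^{-20\Lambda}$, and
$$\mathbb E[|r_{ij}|^2\mathbf 1_{\Omega^*}]\le C\kappa^2R_\omega(i,j).$$

Let $\phi$ be the potential of a unit current from $i$ to $j$ in the network $L_h=L(B,h)$, and let $\phi_e$ be its difference along $e$. Testing the definition of $x^\circ$ with $v_l=\phi_l\xi$, $\xi\in\mathfrak g$, gives $x_i^\circ-x_j^\circ=\sum_e\omega_e\phi_eu_e$. Therefore
$$\mathbb E|x_i^\circ-x_j^\circ|^2=\sum_e\omega_e\tau_e\phi_e^2\le\gamma\sum_eh_e\phi_e^2=\gamma R[L_h](i,j)\le\gamma^2R_\omega(i,j).$$
The triangle inequality in $L^2$ and (14) prove (b).

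**Step 5: other starting points.** By (3), every configuration near $g^\sharp$ has, up to a common right factor, the form $(g_i^*P(x_i))_i$ with $x\in X$ near $\hat x$. Thus $g^\sharp$ is a local minimizer of the loss on $SO(k)^n$.

Let $\tilde g$ be $\delta$-close and put $b_i=g_i^{*-1}\tilde g_i$, so that $|b_i-b_j|=\operatorname{err}_{ij}(\tilde g)$. Multiplying $\tilde g$ by a common right factor only conjugates the variable $x$ in (5). We may therefore assume that $b_1=I$. Then Step 1 applies, and (5) is strongly convex.

By (13), the matrices $a_i=b_i^\top P(\hat x_i)$ satisfy $|a_i-I|\le2\kappa^2$, and $|a_i-a_j|\le2\kappa^2\delta_{ij}$ on $B$. Now (3) gives $x\in X$ with $\tilde g_iP(x_i)=g_i^\sharp Q$. This point is a local minimizer of a strongly convex function, so it solves (5). ∎

### 2.4 Theory for the RARE Framework

The hypotheses below concern only the coarse scale $\delta_0$. The conclusion holds at all finer scales, down to $\eta$.

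**Theorem 2.4.** *Let $k\ge3$ and let the data follow (1). Assume that:*

*(H1) The constant profile $\delta_0$ is admissible, and $\lambda_2(L_{\delta_0})\ge C_0\Delta$.*

*(H2) The rough guess, which may depend on the data, satisfies $\max_{i,j}\operatorname{err}_{ij}(\tilde g)\le\kappa^2\delta_0$ with probability at least $1-(\eta/n)^{10}$.*

*Then the output of RARE satisfies, for every pair $i\ne j$,*
$$\mathbb E\,d(\hat g_i\hat g_j^{-1},g_{ij}^*)^2\le(1+\varepsilon)\Big(\frac D{D-2}\Big)^2R^*(i,j). \tag{15}$$
*Moreover, with probability at least $1-2(\eta/n)^{10}$, all pairs $i,j$ and all edges $e$ satisfy*
$$\operatorname{err}_{ij}(\hat g)^2\le C\Lambda\hat R(i,j),\qquad |\hat s_e-s_e^*|^2\le C\Lambda\hat R(e),\qquad \hat R(i,j)\le4R^*(i,j).$$

*Proof.* We analyze an ideal run, in which each round returns the estimate $g^\sharp$ of Proposition 2.3. The ideal run does not use the rough guess. Its state at the start of round $t$ is a function of the earlier batches and their noise. Given this past, the noise on $E_t$ has its original law.

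We call an event *likely* if it fails with conditional probability at most $e^{-20\Lambda}$, and we stop the run at the first failure.

**Step 1: every round is well posed.** Let $M_t=L(E_t,w(\delta^{(t)}))$, where the deterministic function $w$ is evaluated at the current radii. We claim that
$$M_t\succeq(1-2\theta)^{t-r}M_r\succeq\tfrac12M_r\quad(r\le t),\qquad R[M_t](e)\le\frac{\theta\,(\delta_e^{(t)})^2}{2A\Lambda}\quad(e\in E). \tag{16}$$
For $t=0$, this follows from (H1). Assume it for $t$, and put $\theta_t=\theta$ if $t<T$ and $\theta_T=1$.

Both $L_\omega=L(B_t,\omega)$ and $L(B_t,w(\delta^{(t)}))$ are conditionally sums of independent terms, with total mean $\theta_tM_t$. All their weights are at most $(\delta_e^{(t)})^{-2}$. By (16), each term is at most $\theta_tM_t/(2A\Lambda)$. Also, $\Delta\ge K$ by (H1) and (2). So (4) and the Chernoff bound show that the three events
$$(1-\kappa)\theta_tM_t\preceq L_\omega\preceq2\theta_tM_t,\qquad L(B_t,w(\delta^{(t)}))\preceq2\theta_tM_t,\qquad \Delta_{B_t}\le2\theta_t\Delta \tag{17}$$
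are likely. They do not depend on $(U_e)_{e\in B_t}$.

By (16) and (17), $R_\omega(e)\le(\delta_e^{(t)})^2/(A\Lambda)$ for all $e\in E$, and
$$\lambda_2(L_\omega)\ge\theta_tC_0\Delta/4\ge\Delta_{B_t}/\kappa^2.$$
Thus Proposition 2.3 applies, and its event $\Omega^*$ is likely. Part (a) gives $|\hat s_e-s_e^*|\le CA^{-1/2}\delta_e^{(t)}$. The estimated weights are therefore $(1+O(A^{-1/2}))\omega_e$, and
$$\tfrac12R_\omega\le\hat R_t\le2R_\omega,\qquad \tfrac14R[M_t]\le\theta_t\hat R_t\le4R[M_t]. \tag{18}$$

Let $t<T$. The radii never increase, so (17) gives $M_{t+1}\succeq(1-2\theta)M_t$. This proves the first part of (16) for $t+1$. For the second part, if $\delta_e^{(t+1)}=\delta_0$, then $R[M_{t+1}](e)\le2\delta_0^2/K$, which suffices. Otherwise, for some $r\le t$,
$$(\delta_e^{(t+1)})^2\ge A^2\Lambda\hat R_r(e)\ge\frac{A^2\Lambda}{8\theta}R[M_{t+1}](e),$$
which suffices for $A\ge16$.

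**Step 2: RARE follows the ideal run.** Both $A\Lambda R_\omega(e)\le(\delta_e^{(t)})^2$ and $A\Lambda R_\omega(e)\le A^2\Lambda\hat R_t(e)$ hold in round $t$. Hence $A\Lambda R_\omega(e)\le(\delta_e^{(t+1)})^2$. By Proposition 2.3(a), the output of round $t$ is $\delta^{(t+1)}$-close.

On the event in (H2), the rough guess is $\delta^{(0)}$-close. If no failure occurs, Proposition 2.3(c) and induction show that the two runs have the same relative rotations and radii.

**Step 3: the radii reach the benchmark.** The set $E_T$ contains each edge independently with probability $(1-\theta)^T\ge1-\kappa$. By admissibility of $\delta^*$ and (4),
$$L(E_T,w(\delta^*))\succeq(1-2\kappa)L_{\delta^*} \tag{19}$$
except with probability $e^{-20\Lambda}$. We intersect with this event.

Suppose that $(\delta_e^{(t)})^2\le\mu\delta_e^{*2}$ for all $e$, where $\mu\ge1$ and $t<T$. Then $w(\delta^{(t)})\ge w(\delta^*)/\mu$. Since $E_t\supset E_T$, we obtain $M_t\succeq L_{\delta^*}/(2\mu)$. By (18),
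$$A^2\Lambda\hat R_t(e)\le\frac{8A^2\Lambda\mu}\theta R^*(e)\le\frac{8A^2\Lambda\mu}{\theta K}\delta_e^{*2}\le\frac\mu2\delta_e^{*2}.$$
As $\eta\le\delta_e^*$, one round replaces $\mu$ by $\max(1,\mu/2)$. Initially $\mu=\eta^{-2}$ is valid, so $\delta^{(T)}\le\delta^*$. In the last round, (17) and (19) thus give
$$L_\omega\succeq(1-3\kappa)L_{\delta^*}.$$

**Step 4: conclusion.** There are at most $4(T+1)+1$ failure events, of total probability at most $e^{-10\Lambda}$. The high-probability statements follow from Proposition 2.3(a), (18), and the inequality $|\hat s_e-s_e^*|\le\operatorname{err}_e(\hat g)$.

For (15), apply Proposition 2.3(b) conditionally on the past and on the $N_e^0$, $e\in E_T$. Since $d^2\le2k$,
$$\mathbb E\operatorname{err}_{ij}(\hat g)^2\le\frac{\gamma^2+C\kappa}{1-3\kappa}R^*(i,j)+4k(\eta/n)^{10}.$$
All weights are at most $\eta^{-2}$, so $R^*(i,j)\ge\eta^2/n$. Also $n>\Delta\ge C_0$. The last display therefore implies (15) for small $\kappa$. ∎

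We next verify the hypotheses in two settings. The first allows many gross outliers.

**Corollary 2.5.** *Fix $\lambda\in(0,1)$, let $\delta_0^2=\lambda/(8C_0)$, and let $\eta\le\delta_0$. Assign a noise law of the form (1) to every pair of nodes. Define $m_e$ by $\mathbb EN_e=m_eI$, and let $\pi_e=\Pr(s_e^*\le\delta_0)$. Assume that the Laplacians of the complete graph with weights $m$ and with weights $\pi$ are both at least $\lambda n$ on the orthogonal complement of the constants.*

*There is $C_1=C_1(k,\varepsilon,\lambda)$ such that, if $np\ge C_1\Lambda^2$, the following holds with probability at least $1-(\eta/n)^{10}$ over $G\sim G(n,p)$. Condition (H1) is satisfied, and one semidefinite program gives a guess satisfying (H2).*

*Proof.* Constants in this proof may depend on $\lambda$. By (4), $\lambda_2(L(E,\pi))\ge\lambda np/2$, and by the Chernoff bound, $\Delta\le2np$. Each of the finitely many concentration bounds in this proof fails with probability at most $e^{-30\Lambda}$. Since $w_e(\delta_0)\ge\pi_e/(2\delta_0^2)$,
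$$\lambda_2(L_{\delta_0})\ge\frac{\lambda np}{4\delta_0^2}\ge C_0\Delta,\qquad R_{\delta_0}\le\frac{8\delta_0^2}{\lambda np}\le\frac{\delta_0^2}K. \tag{20}$$
This is (H1).

Split $E$ into $E'$ and $E''$ by fair coins. Maximize $\sum_{ij\in E'}\langle g_{ij},V_iV_j^\top\rangle$ over $V_i\in\mathbb R^{k\times nk}$ with $V_iV_i^\top=I$. This is a semidefinite program in the blocks $V_iV_j^\top$. Put
$$Z_i=\sum_{j:\,ij\in E''}g_{ij}V_j,$$
and let $\tilde g_i$ be a rotation nearest to $Z_iZ_1^\top$. In the analysis we substitute $g_i^{*\top}V_i$ for $V_i$, which reduces to the case $g_i^*=I$.

Let $W$ be the symmetric block matrix with off-diagonal blocks $\mathbf 1_{\{ij\in E'\}}g_{ij}-\frac p2m_{ij}I$ and zero diagonal blocks. Lemma 2.1 gives $\|W\|_{\rm op}\le C\sqrt{np\Lambda}$. Comparing the maximizer with a constant configuration yields
$$\frac p4\sum_{i<j}m_{ij}|V_i-V_j|^2\le nk\|W\|_{\rm op}.$$
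Let $\bar V$ be the mean of the $V_j$, and put $\xi=(\Lambda/np)^{1/4}$. The assumption on $m$ gives $\frac1n\sum_j|V_j-\bar V|^2\le C\xi^2$. In particular, $\bar V\bar V^\top=I+O(\xi)$.

The same assumption gives $\sum_{j\ne i}m_{ij}\ge\lambda(n-1)$. By Hoeffding's inequality, $\mu_i=\sum_{j\ne i:\,ij\notin E'}m_{ij}\ge\lambda n/4$ for all $i$. Given $E'$ and its noise, the other pairs enter $E''$ independently with probability $p'=p/(2-p)$. Lemma 2.1, applied to symmetric dilations, gives
$$Z_i=p'\sum_{j\ne i:\,ij\notin E'}m_{ij}V_j+O(\sqrt{np\Lambda})=p'\mu_i\big(\bar V+O(\xi)\big).$$
Hence $|\tilde g_i-I|\le C\xi\le\kappa^2\delta_0/2$ for large $C_1$. Markov's inequality converts the joint failure probability into the stated bound conditional on $G$. ∎

The corollary covers UCM with any fixed outlier probability $q<1$ and arbitrary inlier levels below $\delta_0$, by taking $\lambda=(1-q)/2$.

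To see the adaptivity, suppose in addition that each level is at most $\sigma\in[\eta,1]$ with probability at least $\pi$, where $np\pi\ge8K$. The computation (20) shows that, with high probability over $G$, the constant profile $\sigma$ is admissible. The squared error of RARE is then $O(\sigma^2/(np\pi))$, although it knows neither $\sigma$ nor $\pi$. It thus finds and fully averages as few as $O(\Lambda^2)$ accurate edges per node.

**Corollary 2.6.** *Let $G$ be any connected graph with $R_G(e)\le1/(2K)$ for all edges. Put $\delta_0^2=\lambda_2(L_G)/(2C_0\Delta)$ and let $\eta\le\delta_0$. If $\max_es_e^*\le\kappa^2\delta_0/n$ with probability at least $1-(\eta/n)^{10}$, then (H1) holds, and multiplying the measurements along any spanning tree gives (H2).*

*Proof.* We have $w_e(\delta_0)\ge1/(2\delta_0^2)$, which gives (H1). By bi-invariance, the error along a path is at most the sum of its levels. ∎

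### 2.5 Computational Complexity of RARE

RARE solves $O(\log(1/\eta))$ smooth convex programs in $nD$ variables and inverts as many Laplacians. The ellipsoid method solves each program to any precision $(\eta/n)^{O(1)}$ in time polynomial in $n$ and $\log(1/\eta)$.

The analysis treats the solutions as exact. For finite precision, round $\log\hat R_t(e)$ in the radius update to a randomly shifted grid of mesh $1/10$. The slack in (18) absorbs this rounding. At a sufficiently fine precision $(\eta/n)^{O(1)}$, the approximate and exact solutions then give identical radii, except with probability $(\eta/n)^{20}$.

## 3 Lower Bounds

In this section, the *risk* of an $SO(k)$-valued estimator $\hat g_{ij}$ is $\mathbb E\,d(\hat g_{ij},g_{ij}^*)^2$, with independent Haar distributed $g_1^*,\dots,g_n^*$. A lower bound on it also bounds the worst case over $g^*$.

### 3.1 Known Noise Laws

We use a Bayesian (van Trees) form of the bound of Boumal et al. (2014), which does not require unbiasedness. For a smooth positive density $f$, let $J(f)=\int|\nabla f|^2/f$.

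**Lemma 3.1.** *Let $k\ge2$, and let each $N_e$ have a smooth positive conjugation-invariant density $f_e$. Let $R$ be the effective resistance between $i$ and $j$ for the weights $J(f_e)$. Every estimator of $g_{ij}^*$ has risk at least $D^2R/(1+2D^2R/k)$.*

*Proof.* Choose $\phi$ with $\phi_i=0$, $\phi_j=1$ and $\sum_{ab\in E}J(f_{ab})(\phi_a-\phi_b)^2=1/R$. Put $W=g_i^{*\top}\hat g_{ij}g_j^*$, so that the risk is $r=\mathbb E|W-I|^2$. Let $\xi$ range over the standard orthonormal basis of $\mathfrak g$.

With the data fixed, the flow $g_a^*\mapsto g_a^*e^{t\phi_a\xi}$ preserves the Haar measure. It sends $W$ to $We^{t\xi}$. By conjugation invariance, it sends $f_{ab}(N_{ab})$ to $f_{ab}(N_{ab}e^{t(\phi_b-\phi_a)\xi})$. Differentiating the integral for $\mathbb E\langle W,\xi\rangle$ along the flow gives
$$\mathbb E\langle W\xi,\xi\rangle=-\mathbb E[\langle W,\xi\rangle\zeta_\xi],\qquad \zeta_\xi=\sum_{ab\in E}(\phi_b-\phi_a)\,\partial_\xi\log f_{ab}(N_{ab}).$$
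The terms of $\zeta_\xi$ are independent and centered, so $\sum_\xi\mathbb E\zeta_\xi^2=1/R$. Moreover,
$$\sum_\xi\langle W\xi,\xi\rangle=\frac{k-1}2\operatorname{tr}W=D\Big(1-\frac{|W-I|^2}k\Big),\qquad \sum_\xi\langle W,\xi\rangle^2\le|W-I|^2.$$
Cauchy–Schwarz gives $r/R\ge D^2(1-r/k)^2\ge D^2(1-2r/k)$. ∎

The Langevin density with variance $\sigma^2$ is $f_\sigma(N)\propto\exp(-|N-I|^2/(2\sigma^2))$. Let $\varphi_t$ be the density of $\mathcal N(0,tI_D)$. For fixed $S\ge2$, put
$$\bar f_\sigma=\frac1{S-1}\int_1^Sf_{\sigma\sqrt t}\,dt,\qquad \Gamma=\int_1^S\varphi_t\,dt.$$
As $\sigma\to0$ and $b\to0$ jointly, with $b=0$ allowed,
$$\mathbb E_{f_\sigma}\frac{\sigma^2}{|N-I|^2+b^2\sigma^2}\to\frac1{D-2},\qquad \sigma^2J(f_\sigma)\to D,\qquad \sigma^2J(\bar f_\sigma)\to\frac{J(\Gamma)}{S-1}. \tag{21}$$
To see this, use the chart $N=P(\sigma y)$. The rescaled densities and their gradients converge pointwise to their Gaussian counterparts. The rescaled densities have a common Gaussian majorant, their scores are $O(|y|)$, and $|y|^{-2}$ is locally integrable. The complement of the chart contributes an exponentially small amount. Dominated convergence gives (21).

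For Langevin noise with variances $\sigma_e^2$, let $R^{\rm or}$ be the effective resistance for the oracle weights $\sigma_e^{-2}$.

**Corollary 3.2.** *There is $b=b(k,\varepsilon)>0$ with the following property. Assume Langevin noise, (H1), (H2), and*
$$\eta/b\le\sigma_e\le b,\qquad R^{\rm or}(e)\le b^3\sigma_e^2/K\qquad(e\in E).$$
*Then RARE has risk at most $(1+\varepsilon)^2\gamma DR^{\rm or}(i,j)$. Every estimator, even one that knows the variances, has risk at least $(1-\varepsilon)DR^{\rm or}(i,j)$.*

*Proof.* Take $\delta_e=b\sigma_e$. For small $b$, (21) gives $R_\delta\le(1+\varepsilon)(D-2)R^{\rm or}$, so $\delta$ is admissible. Now apply (15) and $\gamma(D-2)=D$.

For the lower bound, (21) gives $w_e(\delta_0)\le2\sigma_e^{-2}$. By (H1), $R^{\rm or}\le4/(C_0\Delta)\le\kappa$. Lemma 3.1 and the second limit in (21) finish the proof. ∎

### 3.2 Optimality of the Constant

**Theorem 3.3.** *Let $k\ge3$ and $\eta=n^{-5}$. There is $C_2=C_2(k,\varepsilon)$ such that the following hold on every connected graph with $R_G(e)\le1/(C_2\log^2n)$ for all edges.*

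*(a) There is a noise law, common to all edges and covered by Corollary 2.6, under which every estimator has risk at least $(1-\varepsilon)\gamma^2R^*(i,j)$ for every pair.*

*(b) For every pair and every estimator that is not given the variances, there are Langevin laws, covered by Corollaries 2.6 and 3.2, under which its risk is at least $(1-\varepsilon)\gamma DR^{\rm or}(i,j)$.*

*Proof.* The function $\Gamma$ is a truncated Green's function, and $\sqrt\Gamma$ is nearly extremal in Hardy's inequality. By the heat equation, the Laplacian of $\Gamma$ is $2(\varphi_S-\varphi_1)$. Integration by parts gives
$$J(\Gamma)=2\int(\varphi_1-\varphi_S)\log\Gamma.$$
Since $D\ge3$, we have $\Gamma\le\int_1^\infty\varphi_t(0)\,dt\le C$. Restricting the defining integral to $t\in[S/2,S]$ gives $\Gamma(\sqrt S\,y)\ge cS^{1-D/2}e^{-|y|^2}$. Hence
$$J(\Gamma)\le(D-2)\log S+C. \tag{22}$$

Fix a small $\varepsilon'>0$, and then $S$ so large that (22) is at most $(1+\varepsilon')(D-2)\log S$. Choose $C_2$ last. By (2), a large $C_2$ forces $n$ to be large.

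Let $\sigma=n^{-4}$, and draw the variances $\sigma_e^2$ independently and uniformly from $[\sigma^2,S\sigma^2]$. The resulting noise density is $\bar f_\sigma$. Put
$$\bar w=\mathbb E\sigma_e^{-2}=\frac{\log S}{(S-1)\sigma^2}.$$
By (21), $J(\bar f_\sigma)\le(1+2\varepsilon')(D-2)\bar w$. Also $R_G/\bar w\le Sn^{-7}$. The bound in Lemma 3.1 increases with $R$, so every estimator has risk at least
$$(1-C\varepsilon')\frac{D^2}{D-2}\cdot\frac{R_G(i,j)}{\bar w}. \tag{23}$$

Every connected graph has $\lambda_2(L_G)\ge n^{-2}$. The threshold in Corollary 2.6 is thus at least a constant times $n^{-5/2}$. By the Gaussian tails, that corollary applies to $\bar f_\sigma$ and to every possible variance profile. Every profile also satisfies the conditions of Corollary 3.2, because $R^{\rm or}\le S\sigma^2R_G$.

For (a), take the constant profile $\delta=b'\sigma$ with $b'$ small. By (21),
$$R_\delta\le(1+\varepsilon')(D-2)R_G/\bar w.$$
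Since $K=36C_0\log^2n$, this profile is admissible for large $C_2$. The same bound therefore holds for $R^*$, and (23) gives (a).

For (b), the Laplacian with weights $\sigma_e^{-2}$ has mean $\bar wL_G$. By (4), it is at least $(1-\varepsilon')\bar wL_G$ except with probability $1/n$. It is always at least $\bar wL_G/S$. Consequently,
$$\mathbb ER^{\rm or}(i,j)\le(1+C\varepsilon')R_G(i,j)/\bar w.$$
The risk averaged over variance profiles is the risk under $\bar f_\sigma$, and so is at least (23). Some profile must therefore satisfy (b). ∎

For $SO(3)$ we have $D=\gamma=3$. The Cramér–Rao value with known variances is $3R^{\rm or}$. Corollary 3.2 and Theorem 3.3 show that the best possible guarantee with unknown variances is $9R^{\rm or}$.

### 3.3 Failure for Planar Rotations

For $SO(2)$, the one-dimensional obstruction of Chierichetti et al. (2014) persists.

**Proposition 3.4.** *Let $k=2$, $\eta=1/n$, and let $G$ be complete. Fix $\sigma>0$ and any value of $C_0$. For large $n$, there is a noise law within $o(1)$ of $f_\sigma$ in total variation under which every estimator has risk at least $c_\sigma(n/K)^{1/3}R^*(i,j)$.*

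*Proof.* Let $\pi=C'K/n$ for a large absolute constant $C'$, let $\tau=\pi^{2/3}$, and take $f=(1-\pi)f_\sigma+\pi f_\tau$. The density $f$ is bounded below by a constant depending on $\sigma$, and $\int|\nabla f_\tau|^2\le C\tau^{-3}$. Thus
$$J(f)\le C_\sigma(1+\pi^2\tau^{-3})=2C_\sigma.$$
As $R_G=2/n$, Lemma 3.1 gives risk at least $c_\sigma/n$.

On the other hand, the constant profile $\tau$ has $w_e\ge c\pi/\tau^2$, so it is admissible for large $C'$. Hence $R^*\le C\tau^2/(n\pi)=C\pi^{1/3}/n$. ∎

## 4 Conclusion

We answered the weighting question of Shi, Wyeth and Lerman (2022) for isotropic errors, in the minimax sense. The weights $1/(\hat s_e^2+\delta_e^2)$, with radii set by effective resistances, attain the truncated oracle error for every pair of nodes up to the optimal constant. This holds for all $SO(k)$ with $k\ge3$, and no estimator has such a guarantee for $SO(2)$.

The result has several limitations. The error directions must be independent and isotropic. On graphs with a small spectral gap, (H1) forces the coarse noise level to be small. The factor $K=O(\log^2(n/\eta))$ includes a logarithm caused by sample splitting, and we do not claim that this truncation is optimal. Our constants are large, and we have not tested RARE numerically. It would be useful to analyze a version that reuses all edges in every round, and to prove that DESC supplies the rough guess.
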